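# The Accelerated DC Algorithm Attains the Square-Root Rate, with an Application to Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated DC algorithm (*ADCA*) of Phan, Le and Le Thi adds safeguarded Nesterov extrapolation to DCA. Its monotone version is known to converge linearly when the Łojasiewicz exponent is at most 1/2, but the known bound shows no gain over DCA. We prove that the unmodified algorithm does accelerate. Under second-order regularity at the limit, the asymptotic factor $(1-1/\kappa)^2$ of DCA improves to $2^{-1/(9\sqrt\kappa+2)}$, where the local condition number $\kappa$ is unknown to the algorithm. The bound is independent of the dimension and covers saddle points and non-isolated critical points. The order $\sqrt\kappa$ is optimal. We then extend the square-root rate to the nonmonotone version with any fixed memory, at nondegenerate minimizers whose small eigenvalues are simple. An example shows that without simplicity the nonmonotone version can be slower than DCA. The results apply to sparse binary logistic regression.

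## 1 Introduction

We consider the DC (difference of convex functions) program

$$\min_{x\in\mathbb R^n}\{F(x):=G(x)-H(x)\},\tag{1}$$

with $G$ and $H$ proper, lower semicontinuous and convex. DCA [Pham Dinh and Le Thi, 1997] linearizes $H$ at the current iterate and minimizes the resulting convex function. *ADCA* [Phan *et al.*, 2018] linearizes instead at an extrapolated point, provided that the objective there does not exceed the largest of its last $q+1$ values.

The rate theorem of [Phan *et al.*, 2018, Theorem 2] treats $q=0$. For a Łojasiewicz exponent $\theta\le 1/2$, it gives linear convergence of $F(x^k)$. Its proof uses only the decrease produced by the DCA step, so it cannot detect any benefit of extrapolation. The same holds for the Łojasiewicz analyses of related methods in [Li *et al.*, 2017; Wen *et al.*, 2018]. A benefit is not automatic: without a safeguard, FISTA can be locally slower than the proximal gradient method [Liang *et al.*, 2017].

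A rejected extrapolation discards the momentum, so the closest work concerns restarts. O'Donoghue and Candès [2015] studied the modes of a quadratic and argued that adaptive restart should give a square-root rate. Su *et al.* [2016] proved linear convergence of a restarted flow by bounding the restart time and the decrease between restarts, and we follow this plan. See [Bao *et al.*, 2026a; 2026b] for recent work on gradient restart.

Unlike those schemes, *ADCA* never resets its extrapolation parameter. Its late iterations resemble the frictionless dynamics of [Teel *et al.*, 2019; Scagliotti and Colli Franzone, 2022]. For quadratics with largest eigenvalue 1, the bound of Teel *et al.* is a contraction by $(1+1/\kappa)^{-1}$ in time $2\pi n\sqrt\kappa$ (see Remark 3.8 of the second paper). Faster rates are known for algorithms with additional mechanisms, such as estimation of the growth constant for convex problems [Fercoq and Qu, 2019] or a full BFGS correction of DCA [An, 2026]. To our knowledge, no square-root rate has been proved for *ADCA*.

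**Paper's contribution.** First, we sharpen the linear case of the rate theorem to $2^{-1/(9\sqrt\kappa+2)}$ (Theorem 1) and show that $\sqrt\kappa$ is the right order (Theorem 2). We add regularity assumptions at the limit, which hold automatically when $G$ and $H$ are analytic there. The proof rests on two facts about a limiting quadratic model: a rejection occurs within $9\sqrt\kappa+2$ steps, and each rejection halves a squared norm of the gradient.

Second, we treat $q>0$, which Phan *et al.* use in their experiments but exclude from their rate theorem. Acceleration persists under a spectral condition (Theorem 3) and can fail without it (Theorem 4).

Our rates are asymptotic. A global dimension-free square-root bound is impossible under the Polyak–Łojasiewicz inequality alone [Yue *et al.*, 2023]. We do not improve the sublinear case $\theta>1/2$.

Section 2 contains the four theorems, Section 3 treats composite problems and logistic regression, and Section 4 concludes.

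## 2 ADCA for the Standard DC Program

As in [Phan *et al.*, 2018], we assume that $\inf F>-\infty$, that the strong convexity moduli $\mu(G)$ and $\mu(H)$ are positive, and that the following iteration is well defined. Let

$$t_0=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad \beta_k=\frac{t_k-1}{t_{k+1}}.$$

Then $t_k\le k+1$, and $\beta_k$ increases to 1.

**Algorithm 1** (*ADCA*). Choose $x^0=x^{-1}$ and an integer $q\ge0$. For $k=0,1,\dots$:

1. Set $z^k=x^k+\beta_k(x^k-x^{k-1})$.
2. If $F(z^k)\le\max_{0\le t\le\min(q,k)}F(x^{k-t})$, set $v^k=z^k$. Otherwise set $v^k=x^k$ and call $k$ a *restart*.
3. Take $y^k\in\partial H(v^k)$ and $x^{k+1}=\arg\min_x\{G(x)-\langle y^k,x\rangle\}$.

Write $d^k=x^k-x^{k-1}$ and $\Delta^k=v^k-x^{k+1}$. The letter $C$ denotes constants independent of the iteration indices. Adding the strong convexity inequalities for $G$ and $H$ gives

$$F(v^k)-F(x^{k+1})\ge\tfrac12(\mu(G)+\mu(H))\|\Delta^k\|^2.\tag{2}$$

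For $q=0$, the values $F(x^k)$ therefore decrease to a limit $F^*$. We use two conditions.

**(E)** $F(x^{k+1})-F^*\le C\|\Delta^k\|^2$ for all large $k$.

**(S)** $x^k\to x^*$, and there is an affine subspace $\mathcal L$, containing $x^k$ for all large $k$, such that the restrictions of $G$ and $H$ to $\mathcal L$ are finite and $C^2$ near $x^*$.

Under (S), derivatives are taken within $\mathcal L$, and $\ell=\dim\mathcal L$. The eigenvalues $\lambda_1,\dots,\lambda_\ell$ of $\nabla^2G(x^*)^{-1}\nabla^2F(x^*)$ are real and less than 1, since both components have positive definite Hessians. When some eigenvalue is positive, we set

$$\kappa=1/\min\{\lambda_i:\lambda_i>0\},\qquad m=\lceil3\sqrt\kappa\rceil,\qquad M=3m-1\le9\sqrt\kappa+2.$$

**Remark 1.** Theorem 2 of [Phan *et al.*, 2018] assumes that $q=0$, that $G$ or $H$ has a locally Lipschitz gradient, that $F$ is lower semicontinuous with the Łojasiewicz property, and that $\{x^k\}$ and $\{y^k\}$ are bounded. Its proof shows that $(F(x^{k+1})-F^*)^{2\theta}\le C\|\Delta^k\|^2$ for large $k$. Thus (E) holds throughout its linear case $\theta\le1/2$. For comparison, if $G$ and $H$ are quadratic and $F$ is strongly convex, the objective gap of DCA has asymptotic factor exactly $(1-1/\kappa)^2$ from almost every starting point.

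### 2.1 Convergence Analysis of Monotone ADCA

**Theorem 1.** *Let $q=0$ and assume (E). Then $\{x^k\}$ converges to a point $x^*$. Assume also (S), and that either no $\lambda_i$ is zero or $F|_{\mathcal L}$ is subanalytic near $x^*$. Then either $F(x^k)=F^*$ for all large $k$, or some $\lambda_i$ is positive and the following statements hold.*

*(i) There are infinitely many restarts, and consecutive restarts are eventually at most $M$ iterations apart.*

*(ii) We have*

$$\limsup_{k\to\infty}\big(F(x^k)-F^*+\|x^k-x^*\|^2\big)^{1/k}\le\min\Big\{(1-1/\kappa)^2,\ 2^{-1/(9\sqrt\kappa+2)}\Big\}.$$

The proof uses a quadratic model and four lemmas.

**Local coordinates.** Under (S), choose affine coordinates on $\mathcal L$ such that $x^*=0$, $\nabla^2G(0)=I$ and $\nabla^2F(0)=A=\operatorname{diag}(\lambda_i)$. Put $\Phi(Y)=\langle AY,Y\rangle$ and $g^k=\nabla F(v^k)$. For large $k$ we have $\nabla G(x^{k+1})=\nabla H(v^k)$. Hence $\nabla F(0)=0$ and

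$$g^k=\nabla G(v^k)-\nabla G(x^{k+1})=\Delta^k+o(\|\Delta^k\|).\tag{3}$$

Moreover, as $(x,d)\to0$,

$$\begin{aligned}\nabla F(x+d)&=\nabla F(x)+Ad+o(\|d\|),\\ F(x+d)&=F(x)+\langle\nabla F(x),d\rangle+\tfrac12\Phi(d)+o(\|d\|^2).\end{aligned}\tag{4}$$

**The model.** A *model orbit* satisfies

$$Z^j=2Y^j-Y^{j-1},\qquad Y^{j+1}=(I-A)V^j,$$

where each index $j$ carries one of two labels:

- *accepted*: $V^j=Z^j$ and $\Phi(Z^j)\le\max_{0\le t\le q}\Phi(Y^{j-t})$;
- *restart*: $V^j=Y^j$ and $\Phi(Z^j)\ge\Phi(Y^j)$.

For $\lambda_i>0$, write $\lambda_i=\sin^2\omega_i$ with $\omega_i\in(0,\pi/2)$, and define

$$c_i=\cos\omega_i,\quad\tau_i=\tan\omega_i,\quad r_i=c_ie^{\mathrm i\omega_i}=\frac1{1-\mathrm i\tau_i},\quad\zeta_i=r_i^2,\quad w_i^j=Y_i^j-\mathrm i\,\frac{Y_i^j-Y_i^{j-1}}{\tau_i}.$$

Direct substitution gives

$$w_i^{j+1}=r_iw_i^j\ \text{ if $j$ is accepted},\qquad w_i^{j+1}=r_i\operatorname{Re}w_i^j\ \text{ if $j$ is a restart}.\tag{5}$$

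Since $Z_i^j=\operatorname{Re}w_i^j-\tau_i\operatorname{Im}w_i^j$, coordinate $i$ contributes

$$\lambda_i\big[\tau_i^2(\operatorname{Im}w_i^j)^2-\tau_i\operatorname{Im}((w_i^j)^2)\big]\tag{6}$$

to $\delta_j:=\Phi(Z^j)-\Phi(Y^j)$.

A *cycle* starts from $Y^0=V^0=y\ne0$, with $y$ supported on $\{i:\lambda_i>0\}$, and follows the model until the first restart $T\ge1$. We put $T=\infty$ if there is none. Within a cycle we set $Z^0=y$ and $\delta_0=0$, sum over the support of $y$, and write

$$a_i=\lambda_iy_i^2,\qquad N(Y)=\sum_i\lambda_i\tau_i^2Y_i^2,\qquad S_j=\sum_ia_i\tau_i\operatorname{Im}\zeta_i^j.$$

By (5) and (6), for $0\le j\le T$,

$$Y_i^j=y_i\operatorname{Re}r_i^j,\qquad\delta_j=\sum_ia_i\tau_i^2(\operatorname{Im}r_i^j)^2-S_j\ge-S_j.\tag{7}$$

The first lemma bounds $T$ by testing $S_j$ against nonnegative weights. This use of Fejér kernels is in the spirit of the power sum method [Montgomery, 1994]. Define

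$$K(\zeta)=\sum_{j=0}^{m-1}\Big(1-\frac jm\Big)\zeta^j,\qquad\Psi(\zeta)=\zeta^2K(\zeta)^3=\sum_{j=2}^M\psi_j\zeta^j.$$

The coefficients $\psi_j$ are nonnegative, their sum is at most $m^3$, and

$$(1-\zeta)K(\zeta)=1-E(\zeta),\qquad E(\zeta):=\frac1m\sum_{j=1}^m\zeta^j.\tag{8}$$

**Lemma 1.** *If $\lambda_i>0$, then $\operatorname{Im}\Psi(\zeta_i)<0$. If also $\tau_i\le1/4$, then $\operatorname{Im}\Psi(\zeta_i)\le-b_0\tau_i^{-3}$ for an absolute constant $b_0>0$. For $q=0$, every cycle has $T\le M$.*

*Proof.* Omit the index $i$. We have $1-\zeta=(1-r)(1+r)$, where

$$1-r=\sin\omega\;e^{\mathrm i(\omega-\pi/2)},\qquad|1+r|=\sqrt{1+3c^2}\in[2c,2].$$

The angle $\varphi=\arg(1+r)$ lies in $(0,\omega/2)$, because

$$\tan\varphi=\frac{c\sin\omega}{1+c^2}<\frac{\sin\omega}{1+c}.$$

Since $m\sin\omega\ge3$, we get $|E(\zeta)|\le2c^2/(m|1-\zeta|)\le c/3$. By convexity of $\arcsin$ on $[0,1]$, the angle $\alpha=\arg(1-E(\zeta))$ satisfies

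$$3|\alpha|\le3\arcsin(c/3)\le\arcsin c=\pi/2-\omega.$$

By (8), an argument of $\Psi(\zeta)\ne0$ is

$$4\omega+3\alpha-3(\omega-\pi/2+\varphi)=3\pi/2+(\omega-3\varphi)+3\alpha.$$

This lies in $(\pi,2\pi)$, since $|\omega-3\varphi|<\omega$. The first assertion follows.

If $\tau\le1/4$, the argument is within $1/4+3\arcsin(1/3)<1.3$ of $3\pi/2$. Also $|\Psi(\zeta)|\ge c^4/(3\sin\omega)^3$. This gives the second assertion.

Finally, $\sum_j\psi_jS_j=\sum_ia_i\tau_i\operatorname{Im}\Psi(\zeta_i)<0$, so $S_j<0$ for some $2\le j\le M$. If $T>M$, then (7) gives $\delta_j>0$ at an accepted index. This is impossible for $q=0$. □

The next lemma uses a second-order condition at the restart time. Scagliotti and Colli Franzone [2022, Lemma 3.6] use such a condition in continuous time to bound the kinetic energy.

**Lemma 2.** *In a cycle, for $1\le j\le T$,*

$$\delta_j-\delta_{j-1}=\sum_ia_i\tau_i^2\big[2c_i^{2j}-(4+\tau_i^2)(\operatorname{Re}r_i^j)^2\big]\le2N(y)-4N(Y^j).\tag{9}$$

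*For $q=0$, we have $N(Y^T)\le\frac12N(y)$ and $\Phi(Y^T)\le(1-1/\kappa)^{2T}\Phi(y)$.*

*Proof.* Fix a coordinate and write $r^j=P+\mathrm iU$. Then $r^{j-1}=(P+\tau U)+\mathrm i(U-\tau P)$. By (7), its contributions to $\delta_j$ and $\delta_{j-1}$ are $a$ times

$$\tau^2U^2-2\tau PU\qquad\text{and}\qquad(2\tau^2+\tau^4)P^2-\tau^2U^2-2\tau PU.$$

Subtracting and using $P^2+U^2=c^{2j}$ proves (9).

For $q=0$ we have $\delta_T\ge0\ge\delta_{T-1}$, which gives the bound on $N$. The bound on $\Phi$ follows from $\Phi(Y^{j+1})\le(1-1/\kappa)^2\Phi(V^j)$ and $\Phi(V^j)\le\Phi(Y^j)$. □

We now return to Algorithm 1.

**Lemma 3.** *Let $q=0$ and assume (E). There is $\gamma\in(0,1)$ such that*

$$\|\Delta^{k+j}\|\le C\gamma^j\|\Delta^k\|\qquad\text{for all large $k$ and all $j\ge0$}.\tag{10}$$

*Moreover, $\sum_k\|d^k\|<\infty$.*

*Proof.* Let $R_k=\sum_{j\ge k}\|\Delta^j\|^2$. By (2) and (E),

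$$R_{k+1}\le C\|\Delta^k\|^2=C(R_k-R_{k+1}).$$

Thus $R_{k+1}\le\frac C{1+C}R_k$ and $R_k\le(1+C)\|\Delta^k\|^2$, which gives (10).

Next, $\|d^{k+1}\|\le\beta_k\|d^k\|+\|\Delta^k\|$, so

$$t_{k+1}\|d^{k+1}\|+\|d^k\|\le t_k\|d^k\|+(k+2)\|\Delta^k\|.$$

Summing over $k$ proves the second claim. □

If $\Delta^k=0$ for some large $k$, then (E) gives $F(x^{k+1})=F^*$. We may therefore assume that $\Delta^k\ne0$ for all large $k$.

**Lemma 4.** *Under this assumption and the hypotheses of Theorem 1, there are infinitely many restarts.*

*Proof.* Suppose that no $k\ge k_0$ is a restart, so that $d^{k+1}=\beta_kd^k-\Delta^k$. Increase $k_0$ so that (10) holds and $\beta_k\ge\sqrt\gamma$ for $k\ge k_0$.

*Step 1: removing a possible drift.* Set

$$\bar d^k=\sum_{j\ge k}\frac{\Delta^j}{\beta_k\cdots\beta_j},\qquad\bar x^k=-\sum_{j>k}\bar d^j,\qquad\bar v^k=\bar x^k+\beta_k\bar d^k.$$

Then $\bar x^{k+1}=\bar v^k-\Delta^k$. By (10), the vectors $\bar x^{k-1},\bar x^k,\bar v^k$ are $O(\|\Delta^k\|)$.

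The points $p^k=x^k-\bar x^k$ tend to 0 and satisfy

$$p^{k+1}-p^k=\beta_k(p^k-p^{k-1}),\qquad v^k=p^{k+1}+\bar v^k.$$

We claim that $\nabla F(p^k)=0$ and $F(p^k)=F^*$ for large $k$. Let $b=p^{k_0-1}-p^{k_0}$. If $b=0$, then $p^k=0$ and the claim holds.

Otherwise $p^k=s_kb$, where $s_k=\sum_{j\ge k}\beta_{k_0}\cdots\beta_j$. Here $s_k\to0$, and $s_k^{1/k}\to1$ because $\beta_k\to1$. On the other hand,

$$\|\nabla F(p^{k+1})\|\le\|g^k\|+C\|\bar v^k\|=O(\gamma^k).$$

So $\|\nabla F(s_kb)\|$ tends to zero faster than every power of $s_k$. This is impossible if $A$ is nonsingular. If $F|_{\mathcal L}$ is subanalytic, then so is the continuous function $s\mapsto\|\nabla F(sb)\|$. For small $s>0$, such a function either vanishes identically or is bounded below by a power of $s$ [van den Dries and Miller, 1996]. It must therefore vanish, and the claim follows.

*Step 2: rescaling.* Along a subsequence of indices $k$, the vectors $\bar x^{k+j}/\|\Delta^k\|$ converge for every $j\ge-1$. Their limits $Y^j$ form a bounded sequence. Apply (3), and apply (4) at the points $p^{k+j}$ and $p^{k+j+1}$. With $Z^j=2Y^j-Y^{j-1}$, we obtain

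$$Y^{j+1}=(I-A)Z^j,\qquad\delta_j\le0\quad(j\ge0),\qquad\|AZ^0\|=1.$$

*Step 3: contradiction.* Coordinates with $\lambda_i=0$ contribute nothing to $\delta_j$.

If $\lambda_i<0$, the characteristic polynomial $X^2-(1-\lambda_i)(2X-1)$ has one root $X_-\in(1/2,1)$ and one root above 1. Boundedness forces $Y_i^j=X_-^jY_i^0$, and so $Z_i^j=(2-1/X_-)Y_i^j$. The contribution of this coordinate to $\delta_j$ is therefore positive, unless the coordinate vanishes identically.

Suppose that $w_i^0\ne0$ for some $i$ with $\lambda_i>0$, and let $c$ be the largest $c_i$ among these indices. Multiply the sum of the contributions (6) by $c^{-2j}$. Since $w_i^j=r_i^jw_i^0$ and $e^{2\mathrm i\omega_i}\ne1$, the Cesàro means of the result converge to

$$\tfrac12\sum_{c_i=c}\lambda_i\tau_i^2|w_i^0|^2>0.$$

This contradicts $\delta_j\le0$. Hence all coordinates with $\lambda_i>0$ vanish. Then $\delta_j\le0$ forces those with $\lambda_i<0$ to vanish too, contrary to $\|AZ^0\|=1$. □

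*Proof of Theorem 1.* Convergence follows from Lemma 3, and Lemma 4 gives infinitely many restarts.

Take any sequence of restarts $k\to\infty$. Pass to a subsequence along which $g^k/\|g^k\|\to g$ and, for each fixed $j$, the outcome of the test at $k+j$ is eventually constant. By (3), (4) and induction on $j$, the limits

$$X^j=\lim\frac{x^{k+j}-x^k}{\|g^k\|},\qquad W^j=\lim\frac{v^{k+j}-x^k}{\|g^k\|}$$

exist, and $g^{k+j}/\|g^k\|\to g+AW^j$. We have $X^0=W^0=0$ and

$$X^{j+1}=W^j-(g+AW^j),\qquad W^j\in\{X^j,\ 2X^j-X^{j-1}\}.$$

By (10), $g+AW^j\to0$ as $j\to\infty$.

Suppose that $\lambda_i\le0$ and $g_i>0$. Induction gives $X_i^{j+1}\le W_i^j\le X_i^j\le0$. Then $g_i+\lambda_iW_i^j\ge g_i$ for all $j$, a contradiction. The case $g_i<0$ is symmetric. Thus $g=Ay$ for some $y\ne0$ supported on $\{i:\lambda_i>0\}$.

By (4), the rescaled objective $(F(x^k+\|g^k\|X)-F(x^k))/\|g^k\|^2$ converges to $\frac12(\Phi(y+X)-\Phi(y))$, uniformly on bounded sets. Hence $Y^j=y+X^j$, with the labels inherited from the algorithm, forms a cycle. Lemma 1 gives $T\le M$. Since the original sequence of restarts was arbitrary, (i) follows.

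Now define two norms by

$$\|g\|_{(1)}^2=\sum_i\frac{g_i^2}{1-\lambda_i},\qquad\|g\|_{(2)}^2=\sum_{\lambda_i>0}\frac{g_i^2}{\lambda_i}+\sum_{\lambda_i\le0}g_i^2.$$

Along the cycle, $\|AY\|_{(1)}^2=N(Y)$ and $\|AY\|_{(2)}^2=\Phi(Y)$. Lemma 2 and the same subsequence argument show that consecutive restarts $k<k'$ satisfy

$$\|g^{k'}\|_{(1)}^2\le\big(\tfrac12+o(1)\big)\|g^k\|_{(1)}^2,\qquad\|g^{k'}\|_{(2)}^2\le\big((1-1/\kappa)^{2(k'-k)}+o(1)\big)\|g^k\|_{(2)}^2.$$

Together with (i), (3) and (10), this bounds $\limsup\|\Delta^k\|^{2/k}$ by the right side of (ii). The bound passes to $F(x^k)-F^*$ by (E). It passes to $\|x^k-x^*\|^2$ because (i) gives $\|d^{k+1}\|\le\sum_{j=k-M}^k\|\Delta^j\|$ for large $k$. □

The order $\sqrt\kappa$ cannot be improved. The proof adapts the classical potential-theoretic bound for polynomial iterations to an infinite run in a fixed dimension.

**Theorem 2.** *Let $\kappa>1$ and $0<\vartheta<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. There are strongly convex quadratics $G$, $H$ and $F=G-H$, with condition number $\kappa$ as defined above, such that ADCA with $q=0$ satisfies*

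$$\limsup_{k\to\infty}(F(x^k)-F^*)^{1/k}\ge\vartheta^2$$

*whenever no coordinate of $x^0$ is zero.*

*Proof.* Define polynomials by $Q_{-1}=Q_0=1$ and $Q_{j+1}(\lambda)=(1-\lambda)(2Q_j(\lambda)-Q_{j-1}(\lambda))$. Let $u$ have the arcsine distribution on $[1,\kappa]$. Its logarithmic potential satisfies [Saff and Totik, 1997]

$$\mathbb E\log|u-a|\ge\log\frac{\kappa-1}4\quad(a\in\mathbb C),\qquad\mathbb E\log u=2\log\frac{\sqrt\kappa+1}2.$$

The polynomial $u^TQ_T(1/u)$ is monic of degree $T$. Hence $\mathbb E\log|Q_T(1/u)|>T\log\vartheta$ for $T\ge1$. By the strong law of large numbers, there are transcendental $\lambda_1,\dots,\lambda_s\in(1/\kappa,1)$ with

$$\prod_{i=1}^s|Q_T(\lambda_i)|^{1/s}>\vartheta^T\qquad(1\le T\le M).$$

Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_s,1/\kappa)$, $G=\frac12\|x\|^2$ and $F=\frac12\langle Ax,x\rangle$. Condition (E) holds because $F(x^{k+1})\le F(v^k)\le\frac\kappa2\|\Delta^k\|^2$, and $F^*=0$.

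For $i\le s$, the ratio $x_i^k/x_i^0$ is the value at $\lambda_i$ of a polynomial with algebraic coefficients and constant term 1. It is therefore nonzero, and Theorem 1(i) applies. For consecutive restarts $k<k'$ we have $x_i^{k'}/x_i^k=Q_{k'-k}(\lambda_i)+o(1)$. Thus, at restarts, $\prod_{i\le s}|x_i^k|^{1/s}$ is at least a positive multiple of $\vartheta^k$. The claim follows. □

### 2.2 Convergence Analysis of Nonmonotone ADCA

**Theorem 3.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $q\ge0$ and assume (S). Suppose that all $\lambda_i$ are positive and that those below $\kappa^{-1/2}$ are simple. Then*

$$\|x^k-x^*\|=O(e^{-\sigma k}),\qquad\sigma=\frac{\sigma_0}{\sqrt\kappa+\ell^6(q+1)^2}.$$

The following lemma replaces Lemmas 1 and 2 for slow modes.

**Lemma 5.** *There is an absolute constant $\eta_0\in(0,1/4]$ with the following property. Put $\eta=\eta_0/(\ell^3(q+1))$. If a cycle has $\tau_i^2\le\min\{\eta^2,1/m\}$ on the support of $y$, then $T\le M$ and $N(Y^T)\le\frac23N(y)$.*

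*Proof.* Write $N=N(y)$. The identity in (9) gives $|\delta_j-\delta_{j-1}|\le3N$. Since $|Z_i^j|\le|y_i|$ and $1-c_i^4\le2\tau_i^2$, we also have

$$\Phi(Y^{j+1})-\Phi(Y^j)\ge\delta_j-2N\qquad(0\le j<T).$$

We first show that

$$\min_{\max(0,j-q)\le l\le j}\delta_l\le2N\qquad(0\le j<T).\tag{11}$$

For $j\le q$, use $\delta_0=0$. If (11) failed at some $j>q$, then $\Phi(Y^l)$ would increase on $[j-q,j]$, and $\delta_j>0$ would contradict acceptance. It follows from (11) and (7) that

$$S_j\ge-\delta_j\ge-(3q+2)N\qquad(0\le j<T).\tag{12}$$

*Length of the cycle.* Suppose that $T>M$. Put $B_p=\sum_ia_i\tau_i^p$, so that $N=B_2\le\eta B_1$. Summing (12) with the weights $\psi_j$ and using Lemma 1 gives

$$b_0B_{-2}\le3\eta_0(m/\ell)^3B_1.\tag{13}$$

Choose $h$ with $a_h\tau_h\ge B_1/\ell$. Sum (12) over $0\le j<m$ with the nonnegative weights $(1-j/m)(1-\sin2j\omega_h)$, whose sum is at most $2m$. This gives

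$$-\frac{6\eta_0mB_1}{\ell^3}\le\sum_ia_i\tau_i\Big[\operatorname{Im}K(\zeta_i)+\tfrac12\operatorname{Re}K(\zeta_ie^{2\mathrm i\omega_h})-\tfrac12\operatorname{Re}K(\zeta_ie^{-2\mathrm i\omega_h})\Big].$$

By (8), $|K(\zeta)|\le2/|1-\zeta|$ in the unit disc. Both $\zeta_i$ and $\zeta_ie^{2\mathrm i\omega_h}$ are at distance at least $\sin2\omega_i\ge\tau_i$ from 1. So the first two terms contribute at most $3B_0$.

Next, $\operatorname{Re}K\ge0$ in the disc, because $2\operatorname{Re}K-1$ is the Fejér kernel on the circle. We may thus keep only $i=h$ in the third term, where $K(c_h^2)\ge c_h^{2m}m/2\ge m/(2e)$. Hence

$$\frac{mB_1}{4e\ell}\le3B_0+\frac{6\eta_0mB_1}{\ell^3}.$$

For $\eta_0\le1/(48e)$, this yields $B_1\le24e\,\ell B_0/m$. Hölder's inequality and (13) now give

$$B_0^3\le B_{-2}B_1^2\le\frac{3(24e)^3\eta_0}{b_0}B_0^3.$$

This is false for a sufficiently small absolute $\eta_0$. Therefore $T\le M$.

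*Contraction.* We claim that $\delta_j-\delta_{j-1}\ge-N/2$ for some $j$ with $\max(1,T-q-3)\le j\le T$. Suppose not, and recall that $\delta_T\ge0$. If $T\le q+4$, we get the contradiction $\delta_T<\delta_0=0$. If $T>q+4$, we get $\delta_{T-t}>tN/2$ for $1\le t\le q+4$, which contradicts (11) at $T-4$.

For this $j$, (9) gives $N(Y^j)\le\frac58N$. Each step changes $\operatorname{Re}r_i^l$ by at most $|1-r_i|\le\eta$. Thus

$$\sqrt{N(Y^T)}\le\big(\sqrt{5/8}+(q+3)\eta\big)\sqrt N\le\sqrt{2N/3}$$

when $\eta_0\le1/400$. □

*Proof of Theorem 3.* Let $D_k=\|x^k\|+\|x^{k-1}\|$, and suppose that $e^{\sigma k}D_k$ is unbounded. Take indices $k\to\infty$ at which it attains its running maximum. By (3) and (4),

$$x^{k+1}=(I-A)v^k+o(\|v^k\|).$$

Along a subsequence, the test outcomes at $k+j$ stabilize and $x^{k+j}/D_k\to Y^j$ for every $j\in\mathbb Z$. By (4), the limit is a model orbit. It satisfies

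$$\|Y^0\|+\|Y^{-1}\|=1,\qquad\|Y^j\|\le e^{\sigma|j|}\quad(j\le0).\tag{14}$$

By (5), $|w_i^{j+1}|\le c_i|w_i^j|$. So (14) forces every coordinate with $c_i<e^{-\sigma}$ to vanish identically. For small $\sigma_0$, the other coordinates have

$$\tau_i^2\le e^{2\sigma}-1\le\min\{\eta^2,1/m\}.$$

In particular, their eigenvalues are below $\kappa^{-1/2}$ and are simple.

*Case 1: there are restarts at arbitrarily negative indices.* At each of them $Y^j\ne0$, since otherwise the orbit would vanish from then on. By Lemma 5, $N(Y^j)$ is at least a positive multiple of $(3/2)^{|j|/M}$ along these indices. This contradicts (14), because $2\sigma M\le22\sigma_0<\log(3/2)$ for small $\sigma_0$.

*Case 2: all sufficiently negative indices are accepted.* For these indices, $w_i^j$ is a constant multiple of $r_i^j$. Among the nonzero coordinates, exactly one has the smallest $c_i$, and it dominates as $j\to-\infty$. Denote its parameters by $c,\omega,\tau$.

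Choose $j\to-\infty$ so that its phase converges modulo $2\pi$ to some $\alpha\in[-\pi/4-\omega,-\pi/4]$. For some $a>0$ and all $0\le t\le q$,

$$c^{-2j}\Phi(Y^{j-t})\to a\big(c^{-t}\cos(\alpha-t\omega)\big)^2,\qquad c^{-2j}\Phi(Z^j)\to a(\cos\alpha-\tau\sin\alpha)^2>a\cos^2\alpha.$$

Since $(q+1)\omega<\pi/4$, all angles $\alpha-t\omega$ lie in $(-\pi/2,0)$. For $s$ in this interval, $c^{-1}\cos(s-\omega)=\cos s+\tau\sin s<\cos s$. The first limit is therefore largest at $t=0$, where it equals $a\cos^2\alpha$. This contradicts acceptance. □

Phan *et al.* suggest that a larger memory favors acceleration, and they use $q=5$. The next theorem shows that memory can also destroy acceleration, so the simplicity assumption cannot be dropped.

**Theorem 4.** *Let $q\ge3$ and $\kappa\ge2$. There are strongly convex $C^\infty$ functions $G$, $H$ and $F=G-H$ on $\mathbb R^3$, with condition number $\kappa$ at the minimizer $x^*$, and a run of ADCA converging to $x^*$ such that*

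$$\liminf_{k\to\infty}(F(x^k)-F(x^*))^{1/k}>(1-1/\kappa)^2.$$

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $c,r$ be the parameters of $\lambda=1/\kappa$, and fix a transcendental $b\in(0,1/18)$. Start at $(0,1)$ and take

$$G(\xi,u)=\tfrac12(|\xi|^2+u^2),\qquad H(\xi,u)=\tfrac12(c^2|\xi|^2+bu^2)+\varepsilon\chi(\xi)\langle\xi,p(u)\rangle.$$

Here $\chi$ is a smooth compactly supported function equal to 1 on the unit disc. The function $p:\mathbb R\to\mathbb C$ is chosen below.

*The run with $\varepsilon=0$.* Let $u^k$ and $\tilde u^k$ be the last coordinates of $x^k$ and $v^k$, so that $u^{k+1}=b\tilde u^k$. For $k\ge3$, put $U_k=\max(|u^{k-2}|,|u^{k-3}|)$. Then $|u^{k-1}|,|u^k|\le3bU_k$. Hence $u^k\to0$, and the last coordinate of $z^k$ has modulus at most $9bU_k\le U_k/2$.

Both $u^k$ and $\tilde u^k$ are polynomials in $b$ of degree exactly $k$ with algebraic coefficients, so they are nonzero. Every test with $k\ge3$ therefore passes strictly. For such $k$, the two polynomials have different leading coefficients. Thus $\tilde u^k$ differs from every $u^l$ and from every other $\tilde u^l$.

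*A spiral.* During accepted steps in the quadratic region, the ratio $\varrho_k=\xi^k/\xi^{k-1}$ obeys

$$\varrho_{k+1}=c^2(1+\beta_k-\beta_k/\varrho_k).$$

This map is an isometry of the hyperbolic upper half-plane. For large $k$ it has a fixed point $\hat r_k$ there, which depends smoothly on $\beta_k$ and tends to $r$. Since $\beta_k$ is monotone, the hyperbolic distances between successive $\hat r_k$ are summable.

Choose $\eta'>0$ with $(c+\eta')^3\le c^2$ and $c-\eta'>c^2$. For a sufficiently large $k_0\ge5$, the choice $\varrho_{k_0}=\hat r_{k_0}$ then gives $|\varrho_k-r|\le\eta'$ for all $k\ge k_0$.

*Entering the spiral.* Choose a smooth compactly supported $p$ such that:

- $p=1$ near $\tilde u^{k_0-2}$;
- $p=\hat r_{k_0}-c^2(1+\beta_{k_0-1})$ near $\tilde u^{k_0-1}$;
- $p=0$ near 0, near every $u^k$, and near every other $\tilde u^k$.

For small $\varepsilon>0$, both $H$ and $F$ are strongly convex, and $x^*=0$. As long as the test outcomes are unchanged, so is the $u$-sequence, and

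$$\xi^k=0\quad(k\le k_0-2),\qquad\xi^{k_0-1}=\varepsilon,\qquad\xi^{k_0}=\varepsilon\hat r_{k_0}.$$

The tests up to $k_0-2$ are unaffected. The next three pass for small $\varepsilon$, by strictness. For $k\ge k_0+2$, the complex coordinate of $z^k$ has modulus

$$|\xi^{k+1}|/c^2\le|\xi^{k-2}|\le|\xi^{k-3}|.$$

With the bound $U_k/2$ on its last coordinate, this gives $F(z^k)\le\max\{F(x^{k-2}),F(x^{k-3})\}$. By induction, all later tests pass, and $x^k\to0$. Finally, $F(x^k)\ge\lambda|\xi^k|^2/2$, so the lower limit is at least $(c-\eta')^2>c^4=(1-1/\kappa)^2$. □

## 3 ADCA for Composite Problems and Sparse Logistic Regression

Condition (S) allows nonsmooth components. Consider

$$F(x)=f(x)+\sum_i\nu_i|x_i|-h(x),$$

where $\nabla f$ is $L$-Lipschitz, $h$ is convex, $\nu_i\ge0$ and $\inf F>-\infty$. For $\rho>L$, Algorithm 2 of [Phan *et al.*, 2018] is *ADCA* with

$$G=\tfrac\rho2\|x\|^2+\sum_i\nu_i|x_i|,\qquad H=\tfrac\rho2\|x\|^2-f+h.$$

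The standard support identification argument (see, e.g., [Liang *et al.*, 2017]) gives the following.

**Corollary 1.** *Suppose that $x^k\to x^*$ and that $f,h$ are $C^2$ near $x^*$. Let $J=\{i:x_i^*=0,\ \nu_i>0\}$, and assume that $|\partial_i(f-h)(x^*)|<\nu_i$ for $i\in J$. Then (S) holds with $\mathcal L=\{x:x_J=0\}$, and the $\lambda_i$ are the eigenvalues of $B/\rho$, where $B$ is the Hessian of $(f-h)|_{\mathcal L}$ at $x^*$. If $q=0$ and $B$ is nonsingular, then all hypotheses of Theorem 1 hold.*

*Proof.* For large $k$, the point $x^{k+1}$ is obtained by soft thresholding $v^k-\nabla(f-h)(v^k)/\rho$ at the levels $\nu_i/\rho$. The strict inequalities imply that $x_J^{k+1}=0$ eventually. On $\mathcal L$, the weighted $\ell_1$ term is linear near $x^*$. Hence (S) holds with $\nabla^2G=\rho I$.

If $B$ is nonsingular, then (2), (3) and (4) give

$$F(x^{k+1})-F^*\le F(v^k)-F^*\le C\|v^k-x^*\|^2\le C\|\Delta^k\|^2,$$

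which is (E). □

In the sparse binary logistic regression model of Phan *et al.*, $f$ is the logistic loss and the penalty on the weights $w$ is $\nu\sum_i(1-e^{-\alpha|w_i|})$. This corresponds to $\nu_i=\nu\alpha$ for the weights, $\nu_i=0$ for the intercept, and

$$h(w)=\nu\sum_i\big(\alpha|w_i|-1+e^{-\alpha|w_i|}\big).$$

This function is $C^2$ everywhere, and $F|_{\mathcal L}$ is analytic near $x^*$. Thus, in the linear case of their rate theorem, the strict inequalities of Corollary 1 are the only additional assumption needed for Theorem 1. Here $\kappa$ is $\rho$ divided by the smallest positive eigenvalue of $B$.

## 4 Conclusion

Under the regularity assumptions of Theorem 1, monotone *ADCA* asymptotically needs $O(\sqrt\kappa)$ iterations per digit of accuracy, whereas DCA needs order $\kappa$. This order is sharp and requires no tuning. With a fixed memory, the same order holds at nondegenerate minimizers whose small eigenvalues are simple, and it can fail for $q\ge3$ when they are not. We leave open the case of repeated eigenvalues for $q\in\{1,2\}$, the best constant in Theorem 1, and the length of the phase before the asymptotic rate applies.

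## References

[An, 2026] N. T. An. Secant acceleration of DC iterations. arXiv:2612.00895, 2026.

[Bao *et al.*, 2026a] C. Bao, L. Chen, J. Li, and Z. Shen. Accelerated gradient methods with gradient restart: Global linear convergence. *Science China Mathematics*, 2026. arXiv:2401.07672.

[Bao *et al.*, 2026b] C. Bao, L. Chen, J. Li, and D. Sun. On the nonoccurrence of gradient restart in Nesterov accelerated gradient method. arXiv:2610.26546, 2026.

[Fercoq and Qu, 2019] O. Fercoq and Z. Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. *IMA Journal of Numerical Analysis*, 39, 2019.

[Li *et al.*, 2017] Q. Li, Y. Zhou, Y. Liang, and P. K. Varshney. Convergence analysis of proximal gradient with momentum for nonconvex optimization. In *ICML*, 2017.

[Liang *et al.*, 2017] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27, 2017.

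[Montgomery, 1994] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[O'Donoghue and Candès, 2015] B. O'Donoghue and E. Candès. Adaptive restart for accelerated gradient schemes. *Foundations of Computational Mathematics*, 15, 2015.

[Pham Dinh and Le Thi, 1997] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to D.C. programming: Theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22, 1997.

[Phan *et al.*, 2018] D. N. Phan, H. M. Le, and H. A. Le Thi. Accelerated difference of convex functions algorithm and its application to sparse binary logistic regression. In *IJCAI*, 2018.

[Saff and Totik, 1997] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[Scagliotti and Colli Franzone, 2022] A. Scagliotti and P. Colli Franzone. A piecewise conservative method for unconstrained convex optimization. *Computational Optimization and Applications*, 81, 2022. Numbering as in arXiv:2009.11233.

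[Su *et al.*, 2016] W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research*, 17, 2016.

[Teel *et al.*, 2019] A. R. Teel, J. I. Poveda, and J. Le. First-order optimization algorithms with resets and Hamiltonian flows. In *IEEE Conference on Decision and Control*, 2019.

[van den Dries and Miller, 1996] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

[Wen *et al.*, 2018] B. Wen, X. Chen, and T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. *Computational Optimization and Applications*, 69, 2018.

[Yue *et al.*, 2023] P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. In *COLT*, 2023.
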